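# Projection Pursuit Density Ratio Approximation with Polylogarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

*Projection pursuit density ratio estimation* (ppDRE) fits a product of $K$ ridge functions by least squares. We ask how large $K$ must be for such a product to reach accuracy $\varepsilon$. Taking logarithms suggests the answer known for sums of ridge functions, which is of order $\varepsilon^{-(d-1)}$ for Lipschitz targets in dimension $d$. We show that products need far fewer projections. Every ratio in the unit $s$-Hölder ball on $[0,1]^d$ is within $\varepsilon$, in $L^2$ of any reference distribution, of a product of at most
$$\big(Cd^3s^{-1}\log(d/\varepsilon)\big)^{\lceil\log_2d\rceil}$$
positive analytic ridge functions. This number is polylogarithmic in $1/\varepsilon$ and quasi-polynomial in $d$, and the directions do not depend on the target. A lower bound shows that $\log(1/\varepsilon)$ is the exact order in the plane. The gain depends on the loss: under the Kullback–Leibler loss, the same model has only a polynomial rate.

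## 1. Introduction

The ratio $r^*=p/q$ of two probability densities supplies the weights used in covariate shift adaptation and causal inference. To estimate it in high dimension, Wang, Huang, Gong and Zhang (2025) proposed ppDRE, which fits the model
$$r(x)=\prod_{k=1}^Kf_k(a_k^\top x)\tag{1}$$
under the loss $\mathbb E_q(r-r^*)^2$. Their theorem controls the estimation error for a fixed number $K$ of projections. For the approximation error they refer to Diaconis and Shahshahani (1984), who studied *sums* of ridge functions.

The theory for sums is sharp and discouraging. On functions with $s$ derivatives, the best sum of $K$ ridge functions has worst-case error of order $K^{-s/(d-1)}$, even when the directions and univariate functions are arbitrary (Maiorov, 1999). The logarithm of (1) is such a sum, so one would expect the same rate for products, at least when $1/2\le r^*\le2$.

However, the least-squares loss does not require $\log r$ to be close to $\log r^*$ in mean. On a set of small probability, $\log r$ may be arbitrarily negative at almost no cost. In this paper, we show that this freedom changes the rate from polynomial to exponential in the plane, and to at least stretched exponential in every dimension. The table gives the worst-case number of projections for Lipschitz targets, with $d$ fixed.

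| Model and error | Number of projections |
|---|---|
| Sum, $L^2$ error $\varepsilon$ (known) | $\Theta(\varepsilon^{-(d-1)})$ |
| Product, Kullback–Leibler error $\varepsilon^2$ | $\Omega(\varepsilon^{-(d-1)})$ |
| Product, $L^2$ error $\varepsilon$, $d=2$ | $\Theta(\log(1/\varepsilon))$ |
| Product, $L^2$ error $\varepsilon$, any $d$ | $O\big((\log(1/\varepsilon))^{\lceil\log_2d\rceil}\big)$ |

The construction rests on one step. A function of $2n$ variables can be approximated from below, outside a small set, by a short sum of functions of $n$ linear forms. We repeat this step $\lceil\log_2d\rceil$ times and exponentiate.

Section 2 reviews earlier work, and Section 3 sets up the models. Section 4 gives the construction and the main theorems. Section 5 discusses their applications and limitations.

## 2. Related Work

**Sums of Ridge Functions.** The rate $K^{-s/(d-1)}$ was established in $L^2$ by Maiorov (1999), and in other $L^p$ norms by Gordon et al. (2002) and Maiorov (2010). Geuchen et al. (2024) closed a gap in the last proof and extended it to multivariate ridge functions. Lower bounds in growing dimension appear in Eldan and Shamir (2016) and Bortolotto et al. (2026). All of these measure error in $L^p$ with $p\ge1$. Our Lemma A.2 shows that ridge sums behave very differently in $L^{1/2}$.

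**Multiplicative Projection Pursuit.** Products of ridge functions were introduced for density estimation by Friedman et al. (1984) and studied by Huber (1985), under the Kullback–Leibler loss. The successor to ppDRE by Wang, Huang and Zhang (2026) uses an additive model and obtains polynomial rates under structural assumptions. To our knowledge, the best available rate for products on a full smoothness class was the additive one, transferred by exponentiation.

**Superposition Theorems.** Kolmogorov (1957) represents every continuous function with a fixed number of univariate functions, and Maiorov and Pinkus (1999) deduce that networks of fixed size with two hidden layers are dense. These results use nonlinear inner functions. In (1) the inner functions are linear, and no fixed $K$ suffices (Theorem 4.3).

**Borrowed Techniques.** We use the products of Riesz (1918) and control them by square-root moments, as in Kakutani (1948). Replacing a frequency by distant ones at the cost of a small exceptional set is familiar from Menshov-type theorems (Kozma and Olevskii, 2001). Iterating over nearly parallel directions recalls the Venetian blind construction (Falconer, 1986). The difference operators in our lower bound are standard for ridge functions (Pinkus, 2015).

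## 3. Ridge Models for the Density Ratio

Throughout, $d\ge2$ and $\ell=\lceil\log_2d\rceil$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S_d^+$ for the set of unit vectors with positive first coordinate. The constants $C,c>0$ are absolute, and $c_d>0$ depends only on $d$.

For $0<s\le1$ and $H>0$, let $\mathcal H^s(H)$ be the class of functions $r^*:[0,1]^d\to[0,H]$ such that
$$|r^*(x)-r^*(x')|\le H\|x-x'\|_\infty^s .$$
The ratio is allowed to vanish.

**Additive Models.** We use the following case of Geuchen et al. (2024, Theorem 1.1). For every $K$ there is a function $F$ on the unit ball $B^d$, bounded by one together with its weak first partial derivatives, such that
$$\Big\|F-\sum_{k=1}^Kh_k(a_k^\top\cdot)\Big\|_{L^1(B^d)}\ge c_dK^{-1/(d-1)}\tag{2}$$
for all integrable ridge functions $h_k(a_k^\top\cdot)$. Their Theorem 1.2 gives the matching upper bound.

**Multiplicative Models.** Let $\mathcal P_K$ be the set of products (1) with arbitrary directions and real Borel factors. The quantity of interest is
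$$\mathcal E_K(s,H)=\sup_q\ \sup_{r^*\in\mathcal H^s(H)}\ \inf_{r\in\mathcal P_K}\|r-r^*\|_{L^2(q)},$$
where $q$ ranges over all probability measures on $[0,1]^d$. Our upper bound does not need $\mathbb E_qr^*=1$. The targets in our lower bounds satisfy it.

## 4. Multiplicative Projection Pursuit Approximation

### 4.1 Halving the Dimension

A *trigonometric sum* is a finite sum $g(u)=\sum_\xi c_\xi e^{\mathrm i\xi^\top u}$ over distinct real frequency vectors. Its *bandwidth* is the largest $\|\xi\|$, and its *weight* is
$$w(g)=\sum_\xi|c_\xi|^{1/2}.$$
Subadditivity of the square root gives
$$w(g+h)\le w(g)+w(h),\qquad w(gh)\le w(g)w(h),\qquad w(\tfrac12\operatorname{Re}g)\le w(g).\tag{3}$$

Put $\sigma=1+\sqrt2$ and $\kappa=2\sqrt2/\pi$. Every function $1+\cos(m^\top x+\phi)$ has weight at most $\sigma$. If $\phi$ is uniform on $[0,2\pi)$, then
$$\mathbb E\sqrt{1+\cos(t+\phi)}=\kappa\qquad\text{for every }t\in\mathbb R.\tag{4}$$
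Since $\log\kappa=-0.105\ldots$ and $\log\sigma=0.881\ldots$, we have $\kappa\le e^{-1/10}$ and $\sigma\le\kappa^{-9}$.

**Proposition 4.1.** *Let $n,R\ge1$ be integers, let $\Omega,\rho>0$, and set*
$$\Lambda=\max\{2,\ 2^{R+1}\Omega\rho\,\kappa^{-2R}\}.$$
*For $u=(x,y)\in\mathbb R^n\times\mathbb R^n$, define $2R+1$ linear maps $A_\alpha$ by*
$$A_0u=x,\qquad A_{j,\pm}u=x\pm\Lambda^{-j}y\quad(1\le j\le R).$$
*Let $g$ be a real trigonometric sum on $\mathbb R^{2n}$ of bandwidth at most $\Omega$, and let $\phi_1,\ldots,\phi_R$ be independent uniform phases. Then there are real trigonometric sums $h_\alpha$ on $\mathbb R^n$, depending on the phases and of bandwidth at most $\Omega\Lambda^{R+1}$, such that $D=g-\sum_\alpha h_\alpha\circ A_\alpha$ satisfies:*

*(a) $D(u)\ge0$ for all $\|u\|\le\rho$ and all values of the phases;*

*(b) $\mathbb E\sqrt{D(u)}\le3\kappa^Rw(g)$ for all $\|u\|\le\rho$;*

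*(c) $\sum_\alpha w(h_\alpha)\le\sigma^{R+1}w(g)$ for all values of the phases.*

*Proof.* Split each frequency of $g$ as $\xi=(\eta,m)\in\mathbb R^n\times\mathbb R^n$. For $z\in\mathbb R^n$, let
$$\omega_{\xi,j}(z)=\Lambda^jm^\top z+\phi_j,\qquad P_{\xi,j}(z)=\prod_{b=1}^j\big(1+\cos\omega_{\xi,b}(z)\big),\qquad G_{\xi,j}(z)=P_{\xi,j-1}(z)e^{\mathrm i\eta^\top z},$$
where $P_{\xi,0}=1$. With $\tau=\kappa^{2R}w(g)^2$ and $U=\sum_\xi|c_\xi|P_{\xi,R}\ge0$, define
$$h_{j,\pm}(z)=-\tfrac12\operatorname{Re}\sum_\xi c_\xi G_{\xi,j}(z)e^{\pm\mathrm i\omega_{\xi,j}(z)},\qquad h_0(z)=-U(z)-\tau .$$
All their frequencies have norm at most $\Omega\sum_{b=0}^R\Lambda^b\le\Omega\Lambda^{R+1}$.

Fix $u$ with $\|u\|\le\rho$. The fast phase recovers the dependence on $y$ exactly:
$$\pm\omega_{\xi,j}(A_{j,\pm}u)=\pm\omega_{\xi,j}(x)+m^\top y.\tag{5}$$
The amplitude hardly notices $y$. Indeed, $G_{\xi,j}$ has Lipschitz constant at most $2^{j-1}\Omega\sum_{b=0}^{j-1}\Lambda^b\le2^j\Omega\Lambda^{j-1}$, so
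$$|G_{\xi,j}(A_{j,\pm}u)-G_{\xi,j}(x)|\le2^j\Omega\rho/\Lambda.\tag{6}$$

Using (5), (6) and $-P_{\xi,j-1}\cos\omega_{\xi,j}=P_{\xi,j-1}-P_{\xi,j}$, we obtain
$$\sum_\pm h_{j,\pm}(A_{j,\pm}u)=\operatorname{Re}\sum_\xi c_\xi e^{\mathrm i\xi^\top u}\big(P_{\xi,j-1}(x)-P_{\xi,j}(x)\big)+e_j,$$
where $|e_j|\le2^j\Omega\rho\Lambda^{-1}\sum_\xi|c_\xi|$. Since $\sum_\xi|c_\xi|\le w(g)^2$, the choice of $\Lambda$ gives $\sum_j|e_j|\le\tau$. The sum over $j$ telescopes, and hence
$$D(u)=\operatorname{Re}\sum_\xi c_\xi e^{\mathrm i\xi^\top u}P_{\xi,R}(x)-\sum_je_j+U(x)+\tau .$$
Thus $0\le D(u)\le2U(x)+2\tau$, which proves (a).

By (4) and independence, $\mathbb E\sqrt{P_{\xi,R}(x)}=\kappa^R$. Therefore
$$\mathbb E\sqrt{D(u)}\le\sqrt2\,\big(\kappa^Rw(g)+\sqrt\tau\big)=2\sqrt2\,\kappa^Rw(g),$$
which proves (b).

Finally, (3) gives $w(h_{j,\pm})\le\sigma^{j-1}w(g)$ and $w(h_0)\le(\sigma^R+1)w(g)$. Part (c) follows from
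$$2\,\frac{\sigma^R-1}{\sigma-1}+\sigma^R+1=\sigma^{R+1}+1-\sqrt2 .\qquad\square$$

Each frequency has its own Riesz product $P_{\xi,R}$, but all frequencies share the same $2R+1$ maps. The number of frequencies therefore enters only through $\log w(g)$. A Riesz product has mean one, yet it is exponentially small with high probability. This is why the proposition does not conflict with the $L^1$ bound (2).

### 4.2 Approximation Procedure

We apply Proposition 4.1 to a smoothed log-ratio, and then to each function it returns. The weights grow from one level to the next, so later levels use more phases.

> **Algorithm 1.** Ridge product approximation
>
> **Input:** $r^*\in\mathcal H^s(1)$ and $\varepsilon\in(0,1]$.
>
> 1. Set $\delta=\varepsilon/4$, $M=\lceil d\delta^{-4/s}\rceil$ and $R=\lceil10\log(16(2M)^d\delta^{-3})\rceil$.
> 2. Let $g$ be the Fejér mean of order $M$ of $\log(r^*+\delta)$, as in Lemma A.1. Regard it as a function of the first $d$ coordinates of $\mathbb R^{2^\ell}$.
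> 3. Start a list with the pair $(g,\iota)$, where $\iota:\mathbb R^d\to\mathbb R^{2^\ell}$ pads with zeros.
> 4. **For** $t=0,\ldots,\ell-1$: draw $R_t=16^tR$ new phases, apply Proposition 4.1 to each function in the list, and replace each pair $(h,A)$ by the pairs $(h_\alpha,A_\alpha A)$.
> 5. **Return** $r(x)=e^{-\delta}\prod_{(h,A)}\exp\{h(Ax)\}$.

**Theorem 4.2.** *Let $d\ge2$, $0<s\le1$ and $0<\varepsilon\le H$. There are directions $a_1,\ldots,a_K\in\mathbb S_d^+$, depending only on $(d,s,H/\varepsilon)$, with*
$$K\le\Big(\frac{Cd^3}{s}\log\frac{dH}{\varepsilon}\Big)^{\lceil\log_2d\rceil},\tag{7}$$
*that have the following property. For every $r^*\in\mathcal H^s(H)$ there are random positive real-analytic functions $f_1,\ldots,f_K$ such that $r(x)=\prod_kf_k(a_k^\top x)$ always satisfies $r\le r^*+\varepsilon$ on $[0,1]^d$, and*
$$\sup_{x\in[0,1]^d}\mathbb E\,\big(r(x)-r^*(x)\big)^2\le\varepsilon^2.\tag{8}$$
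*In particular, for every $q$ some realization satisfies $\|r-r^*\|_{L^2(q)}\le\varepsilon$, and for all $K\ge1$,*
$$\mathcal E_K(s,H)\le dH\exp\big(-cs\,d^{-3}K^{1/\lceil\log_2d\rceil}\big).\tag{9}$$

Appendix A contains the proof. When $H/\varepsilon$ and $1/s$ are polynomial in $d$, the bound (7) is $\exp(O(\log^2d))$. No sparsity or low-dimensional structure is assumed.

The next theorem, proved in Appendix B, shows that the error cannot decay faster than exponentially.

**Theorem 4.3.** *Let $q$ be uniform on $[0,1]^d$. For every $K\ge1$ there is a density ratio $r^*\in\mathcal H^1(2)$, with values in $[1/2,2]$, such that*
$$\inf_{r\in\mathcal P_K}\|r-r^*\|_{L^2(q)}\ge c_d\,K^{-3d/2-2}\,2^{-K/(2d-2)} .$$

**Remark 4.4 (Sharpness).** Since $\mathcal H^1(2)\subset\mathcal H^s(2)$, the two theorems give $\mathcal E_K(s,2)=e^{-\Theta(K)}$ for $d=2$ and each fixed $s\in(0,1]$. For $d\ge3$ they place the required number of projections between the first and the $\ell$-th power of $\log(1/\varepsilon)$. We do not determine the correct power.

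## 5. Applications and Limitations

### 5.1 Application to Rough Ratios and to Estimators

The Hölder constant enters (7) only through its logarithm. The polylogarithmic bound therefore extends to any ratio that lies within $\varepsilon$ of $\mathcal H^1(H)$ in $L^2(q)$, with $H$ polynomial in $1/\varepsilon$. If $q$ has a bounded density, this includes the normalized indicator of a convex body or of its complement: replace the jump by a ramp of width proportional to $\varepsilon^2$.

Algorithm 1 does not use $q$, so it can also be applied to an estimate. Fix $d$ and $s$, and suppose that an estimator based on $n$ observations lies in $\mathcal H^s(H_n)$, with $H_n$ polynomial in $n$. By (8), it can be converted into a product of $O((\log n)^\ell)$ ridge functions while its root mean squared $L^2(q)$ error increases by at most $1/n$.

### 5.2 The Role of the Loss and of the Factors

The fast rate is lost if the error is measured on the logarithmic scale, or if the factors are confined to a fixed range.

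**Proposition 5.1.** *Let $q$ be uniform on $[0,1]^d$. For every $K\ge1$ there is a density ratio $r^*\in\mathcal H^1(2)$, with values in $[1/2,2]$, such that every $r\in\mathcal P_K$ with positive continuous factors satisfies:*

*(a) $\mathbb E_q|\log r-\log r^*|\ge c_dK^{-1/(d-1)}$;*

*(b) $\mathbb E_q[r^*\log(r^*/r)-r^*+r]\ge c_dK^{-2/(d-1)}$;*

*(c) if $|\log f_k|\le B$ for all $k$ and $\|r-r^*\|_{L^2(q)}\le\varepsilon$, then $4\varepsilon+16(KB+1)\varepsilon^2\ge c_dK^{-1/(d-1)}$.*

The proof is in Appendix C. Part (b) separates the loss used by ppDRE from that of classical projection pursuit density estimation. Part (c) shows that the bounds on the factors in Theorem 4.2 must deteriorate as $\varepsilon\to0$.

Our factors also oscillate rapidly, because they carry all the information about a $d$-variate function. Theorem 4.2 thus reduces the number of projections, and leaves the sample size needed to learn a Hölder ratio unchanged. It concerns the best approximation in the model (1), and does not assert that the greedy ppDRE iteration finds it.

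## 6. Conclusion

Under the least-squares loss, products of ridge functions are not subject to the approximation barrier for sums. Polylogarithmically many projections suffice for every Hölder ratio, with quasi-polynomial dependence on the dimension, and the order is optimal in the plane.

Two questions remain open. The first is whether $O(\log(1/\varepsilon))$ projections suffice when $d=3$. The second is whether (7) can be replaced by a polynomial in $d$ and $\log(1/\varepsilon)$.

## A. Proof of Theorem 4.2

### A.1 Notations

Dividing $r^*$ and $\varepsilon$ by $H$, we may assume that $H=1$. Let $\delta,M,R$ be as in Algorithm 1, and put $g_0=\log(r^*+\delta)$. Since $\log(d/\varepsilon)\ge\log2$, we have
$$9\le R\le Cds^{-1}\log(d/\varepsilon).\tag{10}$$

### A.2 Outline of the Proof

Lemma A.1 replaces $g_0$ by a trigonometric sum $g$. Lemma A.2 provides a random ridge sum $S\le g$ that is close to $g$ with high probability at each point. Because $S$ lies below $g$, the rare large errors become bounded after exponentiation.

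### A.3 Proof of (7)–(9)

Take $g$ from Lemma A.1, and apply Lemma A.2 with $\Omega=\pi M\sqrt d$. The number of directions is at most $(3d^2R)^\ell$, so (10) gives (7). By the choice of $R$, at every point of the cube,
$$\mathbb E\sqrt{g-S}\le4e^{-R/10}(2M)^d\delta^{-1}\le\delta^2/4.\tag{11}$$

Set $r=e^{S-\delta}$, absorbing the constant into one factor. Each factor is the exponential of a real trigonometric sum, so it is positive and analytic. From $S\le g\le g_0+\delta$ we get $r\le r^*+\delta$. In the other direction,
$$r^*+\delta-r=e^{g_0}\big(1-e^{-(g_0-S+\delta)}\big)\le2\min\{1,\ g-S+2\delta\}.$$
Hence $|r-r^*|\le3\delta+2\min\{1,g-S\}$. Since $\min\{1,t\}^2\le\sqrt t$ for $t\ge0$, Minkowski's inequality and (11) yield
$$\big(\mathbb E(r-r^*)^2\big)^{1/2}\le3\delta+\delta=\varepsilon .$$
This is (8). Integrating against $q$ shows that some realization has $L^2(q)$ error at most $\varepsilon$.

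For (9), solve (7) for $\varepsilon$ and pad the product with constant factors. If the resulting $\varepsilon$ exceeds $H$, the function $r=0$ suffices. $\square$

### A.4 Technical Lemmas

**Lemma A.1.** *There is a real trigonometric sum $g$ of bandwidth at most $\pi M\sqrt d$ such that $|g-g_0|\le\delta$ on $[0,1]^d$ and $w(g)\le(2M)^d\delta^{-1}$.*

*Proof.* The function $g_0$ is bounded in modulus by $\log(1/\delta)$ and has $s$-Hölder constant at most $1/\delta$. Both bounds persist when we extend it to be even and $2$-periodic in each coordinate.

Let $Z$ have independent coordinates with the Fejér density
$$\frac{\sin^2(M\pi t/2)}{2M\sin^2(\pi t/2)},\qquad-1\le t\le1,$$
and put $g(x)=\mathbb Eg_0(x+Z)$. The density is at most $1/(2Mt^2)$, so $\mathbb E\|Z\|^2\le d/M$. By Jensen's inequality,
$$|g-g_0|\le\delta^{-1}(d/M)^{s/2}\le\delta .$$
The frequencies of $g$ lie in $\pi\{-M+1,\ldots,M-1\}^d$. Each coefficient has modulus at most $\log(1/\delta)\le\delta^{-2}$, which gives the bound on $w(g)$. $\square$

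**Lemma A.2.** *Let $R\ge9$ be an integer and let $\Omega>0$. There are $K\le(3d^2R)^\ell$ directions $a_k\in\mathbb S_d^+$, depending only on $(d,R,\Omega)$, with the following property. For every real trigonometric sum $g$ on $\mathbb R^d$ of bandwidth at most $\Omega$, there are random univariate real trigonometric sums $h_k$ such that $S(x)=\sum_kh_k(a_k^\top x)$ satisfies*
$$S(x)\le g(x),\qquad\mathbb E\sqrt{g(x)-S(x)}\le4\kappa^Rw(g)\qquad\text{for all }x\in[0,1]^d .$$

*Proof.* Run steps 3 and 4 of Algorithm 1. At level $t$, use Proposition 4.1 with
$$n=2^{\ell-t-1},\qquad R_t=16^tR,\qquad\rho_t=2^t\sqrt d,$$
and with bandwidth bound $\Omega_t$. Here $\Omega_0=\Omega$ and $\Omega_{t+1}=\Omega_t\Lambda_t^{R_t+1}$, where $\Lambda_t$ is the constant of the proposition at level $t$. Each $A_\alpha$ has operator norm at most $2$. Thus every map in the list after $t$ levels sends the cube into the ball of radius $\rho_t$, as required.

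**Directions.** None of the maps depends on $g$ or on the phases. After $\ell$ levels, each map is a linear form whose coefficient on $x_1$ is one. Normalizing it gives a vector in $\mathbb S_d^+$. Since $2^{\ell-1}<d$, the number of forms is
$$\prod_{t=0}^{\ell-1}(2R_t+1)\le(3R)^\ell16^{\ell(\ell-1)/2}=(3R\cdot4^{\ell-1})^\ell\le(3d^2R)^\ell .$$

**Weights.** Let $S_t(x)=\sum h(Ax)$ and $W_t=\sum w(h)$, with both sums taken over the list after $t$ levels. Then $S_0=g$, and we set $S=S_\ell$. Because $R_t\ge9$, Proposition 4.1(c) gives
$$W_{t+1}\le\kappa^{-9(R_t+1)}W_t\le\kappa^{-10R_t}W_t .$$
As $\sum_{b<t}R_b=(R_t-R)/15$, it follows that, for all values of the phases,
$$W_t\le\kappa^{-2(R_t-R)/3}w(g).$$

**Errors.** Proposition 4.1(a) gives $S_{t+1}\le S_t$ on the cube, so $S\le g$. Apply Proposition 4.1(b) conditionally on the earlier phases, and use subadditivity of the square root:
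$$\mathbb E\sqrt{S_t-S_{t+1}}\le3\kappa^{R_t}\,\mathbb EW_t\le3\kappa^{R+(R_t-R)/3}w(g).$$
Since $(R_t-R)/3\ge5tR\ge45t$, summing over $t$ yields
$$\mathbb E\sqrt{g-S}\le\frac{3\kappa^Rw(g)}{1-\kappa^{45}}\le4\kappa^Rw(g).\qquad\square$$

## B. Proof of Theorem 4.3

**The target.** Suppose that $|g|\le1/4$ on the cube and that $g$ is $1/4$-Lipschitz for $\|\cdot\|_\infty$. Then
$$r^*=e^g/\mathbb E_qe^g\tag{12}$$
is a density ratio in $\mathcal H^1(2)$ with values in $[1/2,2]$.

Put $L=\lceil K/(d-1)\rceil$, $n=L+1$, $N=2dL$ and $\theta=(16\pi Ndn^{d+1})^{-1}$. We use (12) with
$$g(x)=\theta\sum_{\nu\in\{1,\ldots,n\}^d}\cos(4\pi N\nu^\top x),$$
which satisfies both conditions.

**A difference operator.** Fix $r\in\mathcal P_K$. Split its directions into $L$ groups of at most $d-1$, and choose a unit vector $u_j$ orthogonal to group $j$.

Some coordinate of $u_j$ has modulus at least $d^{-1/2}$. Each lattice line in that coordinate direction contains at most one point $\nu$ with $|\nu^\top u_j|<1/(2\sqrt d)$. Over all $j$, this excludes at most $Ln^{d-1}<n^d$ points. Hence some $\nu_*\in\{1,\ldots,n\}^d$ satisfies $|\nu_*^\top u_j|\ge1/(2\sqrt d)$ for every $j$.

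Set $v_j=u_j/(4N\nu_*^\top u_j)$, so that
$$4\pi N\nu_*^\top v_j=\pi,\qquad\|v_j\|\le1/(4L).$$
For $I\subset\{1,\ldots,L\}$, write $v_I=\sum_{j\in I}v_j$. For $x\in Q=[1/4,3/4]^d$, define
$$\Delta F(x)=\sum_I(-1)^{|I|}F(x+v_I).$$
All the points $x+v_I$ lie in the unit cube. Each direction $a_k$ is orthogonal to some $v_j$, so $\Delta$ annihilates every function of $a_k^\top x$.

**The target has large differences.** The exponentials $e^{4\pi\mathrm iN\nu^\top x}$, $\nu\in\mathbb Z^d$, are orthonormal for the uniform distribution on $Q$. The coefficient of $\Delta g$ at $\nu_*$ is $2^L\theta/2$, so the mean of $|\Delta g|$ over $Q$ is at least $2^L\theta/2$. Also $|\Delta g|\le2^L\theta n^d$. Therefore
$$Q'=\{x\in Q:|\Delta g(x)|>2^L\theta/4\}$$
has Lebesgue measure at least $2^{-d-2}n^{-d}$.

**The error set is large.** Let $\mathcal B=\{x\in[0,1]^d:|r-r^*|>\theta/16\}$. Suppose that $x\in Q'$ and that none of the points $x+v_I$ lies in $\mathcal B$.

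At these points $r\ge1/4$ and $|\log r-\log r^*|\le\theta/4$. No factor vanishes there, so $\log r=\sum_k\log|f_k(a_k^\top\cdot)|$ at these points, and $\Delta\log r(x)=0$. It follows that
$$|\Delta g(x)|=|\Delta(\log r^*-\log r)(x)|\le2^L\theta/4,$$
which contradicts $x\in Q'$.

Thus $Q'$ is covered by $2^L$ translates of $\mathcal B$, and
$$\|r-r^*\|_{L^2(q)}\ge\frac{\theta}{16}\big(2^{-L-d-2}n^{-d}\big)^{1/2}.$$
The theorem follows from $\theta\ge c_dK^{-d-2}$, $n\le2K$ and $L\le K/(d-1)+1$. $\square$

## C. Proof of Proposition 5.1

Take $F$ from (2) and rescale it to the ball inscribed in $[0,1]^d$. Extend it to the cube by nearest-point projection. After multiplying by a small constant depending on $d$, we obtain a function $g$ that is admissible in (12). Let $r^*$ be the corresponding ratio, and put $v=\log r-\log r^*$.

The function $v+g$ is a sum of $K$ continuous ridge functions, since the normalizing constant can be absorbed into one of them. Hence (2) gives (a).

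For (b), let $\psi(t)=e^{-t}-1+t$. This function is convex and increasing on $[0,\infty)$, and $\psi(t)\ge t^2/3$ on $[0,1]$. Since $e^v-1-v\ge\psi(|v|)$ and $r^*\ge1/2$, Jensen's inequality gives
$$\mathbb E_q[r^*\log(r^*/r)-r^*+r]=\mathbb E_q[r^*(e^v-1-v)]\ge\tfrac12\psi(\mathbb E_q|v|)\ge\tfrac16\min\{1,(\mathbb E_q|v|)^2\}.$$
Now apply (a).

For (c), we have $|v|\le4|r-r^*|$ wherever $|r-r^*|\le1/4$. The remaining set has measure at most $16\varepsilon^2$, and $|v|\le KB+1$ on it. Hence $\mathbb E_q|v|\le4\varepsilon+16(KB+1)\varepsilon^2$, and (a) completes the proof. $\square$
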